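# On the optimality of DeVore's matrices among algebraic 0,1-matrices of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeVore's 0,1-matrices, built from univariate polynomials of degree at most $t$ over $\mathbb F_q$, have $n=q^2$ rows, $n^{(t+1)/2}$ columns and coherence $t/\sqrt n$. The known lower bound at this size is only of order $\sqrt{t/n}$. We consider all $n\times m$ 0,1-matrices whose rows, columns and nonzero entries are described by polynomial equations and inequations of bounded complexity over $\mathbb F_q$. For fixed $t\ge2$, with $n\to\infty$ and $m/n^{t/2}\to\infty$, we prove that their coherence is at least $(t-O_e(\sqrt t\log^2 r)-o(1))/\sqrt n$. Here $e$ is the number of row variables and $r$ is the degree in these variables. For a fixed system with integer coefficients, of any degree, the coherence is at least $(t-\varepsilon)/\sqrt n$ for a positive proportion of primes. The first result uses the classification of finite simple groups.

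## 1 Introduction

A sparse vector can be recovered from a small number of linear measurements, provided the measurement matrix is well chosen. For a deterministic matrix, the usual certificate of quality is small coherence. Matrices with entries 0 and 1 are especially convenient, since each measurement is then a sum of coordinates.

The standard example is due to R. DeVore [2], and appears in group testing in the work of Kautz and Singleton [3]. Its columns are the graphs of univariate polynomials over a finite field. The paper [1] replaces these by homogeneous polynomials in several variables. It obtains a smaller coherence, but with more rows, and notes that the two constructions therefore cannot be compared directly. Other variants use curves [10], higher-dimensional varieties [11] or finite geometries [12, 13]. Behind all of them lies one question: can more variables, or a richer geometry, give smaller coherence than DeVore's matrices *at the same size*?

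We study this question for constructions of bounded complexity over large fields. The columns need not be graphs, need not come from a linear space, and need not be irreducible. Over every sequence of finite fields, DeVore's constant $t$ can be lowered by at most $O_e(\sqrt t\log^2r)$, where the equations have degree at most $r$ in $e$ row variables. For a fixed system of integer equations, of any degree, it cannot be lowered by any fixed amount for all large primes. We make no claim about arbitrary 0,1-matrices.

## 2 Sparse recovery from linear measurements

Let $\Phi$ be an $n\times m$ matrix and let $y=\Phi z$, where $z$ has at most $k$ nonzero coordinates. One would like to find $z$ from

$$P_0:\quad \min\|z'\|_0\ \text{ subject to }\ \Phi z'=y,$$

and in practice one solves the linear program

$$P_1:\quad \min\|z'\|_1\ \text{ subject to }\ \Phi z'=y.$$

**Definition 2.1:** The coherence of a matrix with nonzero columns $\phi_1,\dots,\phi_m$ is

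$$\mu=\max_{i\ne j}\frac{|\langle\phi_i,\phi_j\rangle|}{\|\phi_i\|_2\|\phi_j\|_2}.$$

When the columns are normalized, $\delta_k$ denotes the least $\delta$ such that $\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $k$-sparse $z$. This is the constant in the Restricted Isometry Property (RIP) of Candès and Tao [5].

For normalized columns, both programs return $z$ when $k<\frac12(1+1/\mu)$ [4]. Moreover $\delta_k\le(k-1)\mu$.

## 3 On the coherence of algebraic 0,1-matrices

DeVore's matrix of degree $t<q$ has

$$n=q^2,\qquad m=q^{t+1},\qquad \mu\sqrt n=t.\tag{1}$$

On the other side, every matrix with $2\log m\le n\le m/2$ satisfies

$$\mu\sqrt n\ \ge\ c\,\Big(\frac{\log m}{\log(n/\log m)}\Big)^{1/2}\tag{2}$$

with an absolute $c>0$; see [6, 7, 8]. At the size (1), the right side has order $\sqrt t$. To our knowledge no lower bound of larger order was known for 0,1-matrices, or for the following class.

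**Definition 3.1:** A sequence of 0,1-matrices is an *algebraic family* if each term has the following form, for some finite field $\mathbb F_q$.

- There are constructible sets $X\subset\mathbb A^e$, $U\subset\mathbb A^f$ and $W\subset X\times U$ over $\mathbb F_q$, that is, Boolean combinations of polynomial equations.
- The rows are indexed by $X(\mathbb F_q)$ and the columns by $U(\mathbb F_q)$.
- The $(x,u)$ entry is 1 exactly when $(x,u)\in W$, and no column is zero.

The numbers $e,f$ are fixed, and the number and degrees of the polynomials are bounded along the sequence. Their coefficients may vary freely. We write $W_u=\{x:(x,u)\in W\}$, and we let $r\ge2$ bound the degree in $x$ of the polynomials defining $W$.

The graph matrices of [1] and [2], with fixed degree and a fixed number of variables, are algebraic families.

**Definition 3.2:** An algebraic family is *split* if the following two conditions hold.

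- The same polynomials define every term. Either their coefficients are integers and $q$ runs through primes, or their coefficients lie in a finite field and $\mathbb F_q$ runs through extensions of it.
- Every nonzero univariate polynomial with such coefficients factors into linear factors over all but finitely many of the fields.

**Theorem 3.3:** *Fix an integer $t\ge2$. Consider an algebraic family of $n\times m$ matrices with $n\to\infty$ and $m/n^{t/2}\to\infty$, and put $\beta=\liminf\mu\sqrt n$.*

1. *There is a constant $C_e$, depending only on $e$, such that*
$$\beta\ \ge\ t-C_e\sqrt t\,\log^2r .$$
2. *If the family is split, or if every $W_u$ is geometrically irreducible, then $\beta\ge t$.*

By (1), the value $t$ is attained. For fixed $e$, part 1 gives $\beta\ge(1-o(1))t$ as $t\to\infty$ whenever $\log r=o(t^{1/4})$. This includes all constructions whose degree is polynomial in $t$.

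**Note 1:** The irreducible case is essentially Johnson's bound [14] combined with the Lang–Weil estimate [15]. The difficulty lies in columns made of $\nu>1$ pieces, which may have about $\nu\sqrt n$ ones. Johnson's bound then gives only $\beta\ge t/\nu$. One could hope that two columns which overlap heavily in one piece overlap little in the others. We show that some pair of columns has nearly $\nu t$ common ones.

The use of monodromy for this purpose is modelled on Harris's uniform position principle [17]. See Entin [18] for hyperplane sections of curves over finite fields. In our generality the monodromy group need not be a product of symmetric groups, and Section 5 supplies a substitute.

## 4 Common ones of two columns in an algebraic family

We may assume $\beta<\infty$, and pass to a subsequence on which $\mu\sqrt n\to\beta$. Fix a nonprincipal ultrafilter on this subsequence. All estimates below are taken along it, and $\asymp$ means equality up to constant factors.

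Let $F$ be the ultraproduct of the fields. It is perfect, and $\operatorname{Gal}(\bar F/F)=\hat{\mathbb Z}$ [16]. Since the complexity is bounded, $X,U,W$ give constructible sets over $F$. Conversely, a constructible set $Y$ over $F$ is represented by sets of bounded complexity over the fields $\mathbb F_q$. Dimension, geometric irreducibility and first-order statements pass between them.

The Lang–Weil estimate [15] gives $|Y(\mathbb F_q)|=O(q^{\dim Y})$, and

$$|Y(\mathbb F_q)|=(1+o(1))\,q^{\dim Y}\quad\text{if $Y$ is geometrically irreducible,}\tag{3}$$

uniformly for sets of bounded complexity. In particular, a geometrically irreducible $F$-variety has Zariski dense $F$-points. Conversely, an irreducible $F$-variety with dense $F$-points is geometrically irreducible, since each $F$-point lies on all its geometric components.

We first arrange that the columns consist of a fixed number of pieces. For a map $\pi:V\to U$, we also write $W$ for the pull-back of $W$ to $\mathbb A^e\times V$. We write $\overline W$ for the Zariski closure of its $F$-points.

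**Lemma 4.1:** *There are a geometrically irreducible affine $F$-variety $V$ with $m\asymp q^{\dim V}$, a quasi-finite map $\pi:V\to U$, and distinct components $B_1,\dots,B_\nu$ of $\overline W$, $\nu\ge1$, such that:*

- *the generic fibres of the maps $B_i\to V$ are geometrically irreducible of a common dimension $s$;*
- *every column indexed by $\pi(V(\mathbb F_q))$ has at most $(\nu+o(1))q^s$ ones.*

**Proof:** Take a component of largest dimension of the closure of $U(F)$, and let $V$ be a dense affine open subset of it contained in $U$. Then $m\asymp q^{\dim V}$. Shrink $V$ so that every component of $\overline W$ dominates it. There is at least one component, because no column is zero. Let $s$ be the largest relative dimension. Call a component of relative dimension $s$ *good* if its generic fibre is geometrically irreducible.

Suppose a component $B$ of relative dimension $s$ is not good. Replace $V$ by a model of the separable closure of $F(V)$ in $F(B)$. This model is geometrically irreducible because $B$ is. The generic fibre of $B$ now has a geometrically irreducible component defined over the new function field.

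A variety with geometrically irreducible generic fibre over a geometrically irreducible base has dense $F$-points. Hence the old good components persist in the new $\overline W$, and at least one good component is added. The new $\overline W$ lies in the pull-back of the old one, so the number of $s$-dimensional geometric components of its generic fibre does not increase. The process therefore stops with all components of relative dimension $s$ good. Call them $B_1,\dots,B_\nu$.

Shrink $V$ so that all fibres of the $B_i$ are geometrically irreducible of dimension $s$, and all fibres of the other components have smaller dimension. The bound on the number of ones follows from (3). ∎

Since $W$ is constructible, it contains a dense open subset of each $B_i$. Let $X_i$ be the closure of the projection of $B_i$ to $\mathbb A^e$. Let $a$ be the largest number of common ones of two distinct columns indexed by $\pi(V(\mathbb F_q))$.

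**Lemma 4.2:** *The number $a$ is bounded, and hence constant along the ultrafilter. Moreover*

$$s\ge1,\qquad \dim X_i=2s,\qquad \dim V>ts,\qquad \beta\ge a/\nu .$$

**Proof:** Put $d=\dim V$. The columns under consideration are nonzero and number more than $n$. So two of them share a row, and

$$1\le a\le\mu\,(\nu+o(1))\,q^s=O(q^s/\sqrt n).\tag{4}$$

Thus $n=O(q^{2s})$ and $s\ge1$.

Count the rational triples $(x,u,v)$ with $(x,u)$ and $(x,v)$ in $B_i\cap W$. By (3) and the Cauchy–Schwarz inequality, there are at least $(1-o(1))q^{2d+2s-\dim X_i}$ of them. Those with $\pi(u)=\pi(v)$ number $O(q^{d+s})$, and the others number $O(aq^{2d})$. Using (4) and $n=O(q^d)$, we obtain

$$q^s\sqrt n=O(q^{\dim X_i}).$$

A dense open subset of $X_i$ lies in $X$, so $q^{\dim X_i}\le(1+o(1))n$. Together these estimates give $n\asymp q^{2s}$, $\dim X_i=2s$ and $n\ge(1-o(1))q^{2s}$. Now (4) shows that $a$ is bounded and that $\beta\ge a/\nu$. Finally, $m/n^{t/2}\to\infty$ gives $d>ts$. ∎

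We work inside an algebraically closed field $\mathbb K$ of infinite transcendence degree over $F$. The *locus* of a tuple over a subfield is the smallest closed set defined over that subfield which contains the tuple. Call $(u,v,x)$, where $x=(x_1,\dots,x_t)$, a *principal tuple of type $i$* if:

- $u$ is a generic point of $V$ over $\bar F$;
- $x_1,\dots,x_t$ are independent generic points of the fibre $B_{i,u}$ over $\overline{F(u)}$;
- $v$ is generic over $\overline{F(u,x)}$ in the locus of $u$ over $\overline{F(x)}$.

Each step chooses a generic point of an irreducible variety over an algebraically closed field. Hence the principal tuples of type $i$ form one orbit of $\operatorname{Aut}(\mathbb K/\bar F)$. The definition is also invariant under $\operatorname{Aut}(\mathbb K/F)$ and under permutations of $x_1,\dots,x_t$. The $x_j$ are distinct because $s\ge1$, and they lie in $W_u\cap W_v$.

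**Lemma 4.3:** *In a principal tuple of type $i$, the pair $(u,v)$ is generic in $V\times V$, and each $x_j$ is an isolated point of $B_{i,u}\cap B_{i,v}$.*

**Proof:** Again put $d=\dim V$. Let $\tau\le2ts$ be the transcendence degree of $x$ over $F$. The locus of $u$ over $\overline{F(x)}$ has dimension $d+ts-\tau>0$. Hence $v$ is not algebraic over $F(u)$, and so $\pi(u)\ne\pi(v)$.

The locus $Z$ of $(u,v,x)$ over $\bar F$ is Galois invariant. It is therefore a geometrically irreducible $F$-variety, and

$$\dim Z=2(d+ts)-\tau\ge2d.$$

On a dense open subset of $Z$ we have $\pi(u)\neq\pi(v)$ and $x_j\in W_u\cap W_v$. In this subset, each rational pair $(u,v)$ extends to at most $a^t$ rational points. By (3), the projection of $Z$ to $V\times V$ has dimension at least $\dim Z$. It follows that the projection is dominant, $\dim Z=2d$ and $\tau=2ts$.

The locus of $(u,v,x_j)$ thus has dimension $2d$ and dominates $X_i$. Any irreducible subset of $B_i\times_{X_i}B_i$ that dominates $X_i$ has dimension at most $2s+2(d-s)=2d$. If $x_j$ lay on a component of $B_{i,u}\cap B_{i,v}$ of positive dimension, a generic point of that component would give such a subset of larger dimension. ∎

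Fix a generic pair $(u,v)$. Let $\Omega_i$ be the set of all points $x_j$ that occur in principal tuples $(u,v,x)$ of type $i$. These sets are finite and nonempty by Lemma 4.3. They are disjoint, since $(x_j,u)$ is generic in $B_i$. Put $\Omega=\Omega_1\cup\dots\cup\Omega_\nu$.

Let $A$ and $G$ be the permutation groups induced on $\Omega$ by $\operatorname{Aut}(\mathbb K/F(u,v))$ and $\operatorname{Aut}(\mathbb K/\bar F(u,v))$ respectively. Then $G$ is normal in $A$, and $A/G$ is cyclic. Fix a coset $C$ that generates $A/G$. The properties of principal tuples give the following, for each $i$.

> **(P)** The set $\Omega_i$ is $A$-invariant and $G$ is transitive on it. It contains distinct points $x_1,\dots,x_t$ such that the $G$-orbit of $(x_1,\dots,x_t)$ is invariant under $A$ and under permutations of the coordinates.

**Lemma 4.4:** *Every $g\in C$ has at most $a$ fixed points in $\Omega$.*

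**Proof:** List the fixed points as a tuple $y$. Since $A=G\langle g\rangle$, the $G$-orbit of $y$ is its $A$-orbit. Every element of $\operatorname{Gal}(\bar F/F)$ extends to an automorphism of $\mathbb K$ fixing $(u,v)$. So the locus of $(u,v,y)$ over $\bar F$ is Galois invariant, and it has dense $F$-points.

Choose an $F$-point $(u',v',y')$ at which $\pi(u')\ne\pi(v')$ and the entries of $y'$ are distinct points of $W_{u'}\cap W_{v'}$. It represents two distinct columns with a common one for each entry of $y$. ∎

**Proof of Theorem 3.3, part 2:** If every $W_u$ is geometrically irreducible, then $\nu=1$. By (P), some element of $C$ fixes $x_1,\dots,x_t$. Hence $\beta\ge a\ge t$.

Suppose the family is split. Then $F$ contains the algebraic closure $k_1$ of the field of coefficients. All varieties in Lemma 4.1 can be chosen over $k_1$. By Lemma 4.3, the points of $\Omega$ are algebraic over $k_1(u,v)$. The fields $\overline{k_1(u,v)}$ and $\bar F$ are linearly disjoint over $k_1$. So every automorphism of the first field over $k_1(u,v)$ extends to one fixing $\bar F$, and $A=G$. Lemma 4.4, applied to the identity, gives $a\ge|\Omega|\ge\nu t$. ∎

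**Corollary 4.5:** *Suppose fixed integer polynomials define a family that satisfies the hypotheses of Theorem 3.3 as $q$ runs through all large primes. For every $\varepsilon>0$, the primes with $\mu\sqrt n\ge t-\varepsilon$ have positive lower density.*

**Proof:** Enumerate the nonzero polynomials in $\mathbb Z[T]$. By Chebotarev's theorem, the primes over which the first $j$ of them split have positive density. If the conclusion failed, then for every $j$ some such prime $p_j>j$ would have $\mu\sqrt n<t-\varepsilon$. These primes would give a split family contradicting part 2. ∎

## 5 On fixed points in a coset of a permutation group

Over general fields the coset $C$ need not contain the identity. We must then construct one element of $C$ that has many fixed points in all the $\Omega_i$ taken together.

**Theorem 5.1:** *Let $G$ be a normal subgroup of a finite group $A$, and let $C$ be a coset of $G$. Suppose $A$ acts on disjoint sets $\Omega_1,\dots,\Omega_\nu$, each of size at most $D$ and each satisfying (P) with $t\ge2$. Then some $g\in C$ has at least*

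$$\nu\,\big(t-C_0\sqrt t\,\log^2D\big)$$

*fixed points in their union, where $C_0$ is an absolute constant.*

We use two published results. The second depends on the classification of finite simple groups.

**Theorem 5.2** [19, Theorem 5.2A]: *Let $b\ge10$ and $1\le j\le b/4$. A subgroup of $\operatorname{Alt}(b)$ of index less than $\binom bj$ lies between the pointwise and setwise stabilizers of a set of fewer than $j$ letters.*

**Theorem 5.3:** *Let $S$ be a nonabelian finite simple group. Then $\operatorname{Out}(S)$ is solvable (Schreier's conjecture; see [19]). If $S$ acts nontrivially on at most $D$ points, then $S$ is an alternating group, $S$ is a Mathieu group, or $|S|\le D^{1+\log_2D}$ (Maróti [20, Theorem 1.1], applied to a primitive action of $S$).*

We also use the orbit counting lemma for cosets. If a permutation $\gamma$ normalizes a permutation group $H$, then

$$\text{the average number of fixed points on }\gamma H=\#\{H\text{-orbits preserved by }\gamma\}.\tag{5}$$

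Put

$$R=\lceil2\log_2D\rceil,\qquad\theta=\lceil2\sqrt t\,\rceil,\qquad b_0=\theta R^2+2 .$$

We may assume $t\ge C_1R^4$ for a large absolute constant $C_1$, since otherwise the claim is empty for large $C_0$. In particular $t>b_0+R$, and $t!/2$ exceeds both $2^{R^2}$ and the order of every Mathieu group. Call an $A$-set *small* if it has at most $D^2$ points and $G$ is transitive on it.

Take a maximal chain $G=N_0>N_1>\dots>N_l=1$ of normal subgroups of $A$. Each factor $M_j=N_{j-1}/N_j$ is a direct power of a simple group. Call it *large* if this simple group is $\operatorname{Alt}(b)$ with $b\ge t$. For an $A$-set $\Gamma$, let $\Gamma_j$ be its set of $N_j$-orbits. The group $A/N_j$ acts on $\Gamma_j$, and the $M_j$-orbits in $\Gamma_j$ are the points of $\Gamma_{j-1}$.

**Supports.** We attach a small set of letters to each point, as in Babai's treatment of large alternating quotients [21].

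Let $M=M_j\cong\operatorname{Alt}(b)^k$ be large. Since $\operatorname{Aut}(M)=\operatorname{Sym}(b)\wr\operatorname{Sym}(k)$, conjugation defines an action of $A/N_j$ on $k$ blocks of $b$ letters. In this action $M$ is the product of the alternating groups of the blocks.

Let $\Gamma$ be small and $y\in\Gamma_j$. In each simple factor of $M$, the stabilizer of $y$ has index at most $2^R<\binom b{R+1}$. Theorem 5.2 gives a set of at most $R$ letters in the corresponding block. This set is unique, being the complement of the one long orbit. Let $T(y)$ be the union of these sets over all blocks. Then:

- $T(hy)=hT(y)$ for all $h\in A/N_j$;
- an element of $M$ that fixes $T(y)$ pointwise also fixes $y$;
- $|T(y)|\le R$, because the $M$-orbit of $T(y)$ has at least $2^{|T(y)|}$ members and at most $2^R$.

**A random element of $C$.** Start with $g_0=C\in A/N_0$. Given $g_{j-1}$, choose $g_j$ in its preimage $\gamma M_j\subset A/N_j$ as follows. If $M_j$ is not large, choose uniformly.

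Suppose $M_j$ is large. All elements of $\gamma M_j$ permute the blocks in the same way. For a cycle of $\ell$ blocks, the *return permutation* of an element is its $\ell$-th power restricted to one of those blocks. Within the coset, the return permutations can be prescribed independently, subject only to their parities.

Choose $\rho$ uniformly from $\{1,\dots,\lfloor b/t\rfloor\}$. Then choose $g_j$ so that every return permutation contains:

- $\theta\lfloor R/i\rfloor$ cycles of length $i$, for each $i=1,\dots,R$;
- a further $\lfloor(b-b_0)/\rho\rfloor$ cycles of length $\rho$.

At least two letters remain, so the parity can be corrected. At the end we have $g_l\in C$.

Now let $M=M_j$ be large, let $\Gamma$ be small, and let $\Delta\subset\Gamma_j$ be an $M$-orbit fixed by $g_{j-1}$. For $y\in\Delta$, consider the elements of $\gamma M$ that fix $y$. Let $c(\Delta)$ be the largest number of cycles that such an element has on $T(y)$. This number does not depend on $y$.

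**Lemma 5.4:**

1. *The element $g_j$ has at least $\theta^{c(\Delta)}$ fixed points in $\Delta$.*
2. *Suppose $c(\Delta)=1$ and $T(y)$ has at most $b/t$ letters in each block. Given $g_{j-1}$, the expected number of fixed points of $g_j$ in $\Delta$ is at least $t-b_0-R$.*

**Proof:** 1. Let $h\in\gamma M$ fix $y$ and have $c(\Delta)$ cycles on $T(y)$. Classify cycles of letters by the cycle of blocks they traverse and by their length $i$ in the return permutation. If $h$ has $k'$ cycles of one kind on $T(y)$, then $k'\le\lfloor R/i\rfloor$. So $g_j$ has at least $\theta k'$ cycles of that kind.

Hence there are at least $\prod\binom{\theta k'}{k'}\ge\theta^{c(\Delta)}$ sets $T'$ for which some bijection $T(y)\to T'$ keeps each letter in its block and carries $h$ to $g_j$. Each such bijection extends to an element $\sigma\in M$. The element $h^{-1}\sigma^{-1}g_j\sigma$ lies in $M$ and fixes $T(y)$ pointwise, so it fixes $y$. Thus $g_j$ fixes $\sigma y$. This point has support $T'$, so different sets $T'$ give different fixed points.

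2. Here $T(y)$ meets exactly the blocks of one cycle of blocks, in the same number $\rho'\le\min(R,b/t)$ of letters each. Let $T$ be any set of this shape, and let $\Delta_T$ be the set of points of $\Delta$ with support $T$. The setwise stabilizer $M_T$ is transitive on $\Delta_T$. By (5), the elements of $\gamma M$ preserving $T$ have on average one fixed point in $\Delta_T$.

The action of such an element on $\Delta_T$ depends only on its restriction to $T$. The group $M_T$ induces the full symmetric group on the part of $T$ in each block, independently. Therefore a proportion $1/\rho'$ of the restrictions are single cycles, and these are conjugate under $M_T$. The other restrictions fix no point of $\Delta_T$, because $c(\Delta)=1$. So every single cycle fixes exactly $\rho'$ points of $\Delta_T$.

With probability at least $t/b$ we have $\rho=\rho'$. In that event $g_j$ has at least $\rho'\lfloor(b-b_0)/\rho'\rfloor\ge b-b_0-R$ fixed points in $\Delta$. The claim follows since $b\ge t$. ∎

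Let $f_j(\Gamma)$ be the number of fixed points of $g_j$ in $\Gamma_j$. Apply (5) at the factors that are not large, and Lemma 5.4(1) at the large ones. For every small $\Gamma$ this gives

$$1=f_0(\Gamma)\le\mathbb Ef_1(\Gamma)\le\dots\le\mathbb Ef_l(\Gamma).\tag{6}$$

It remains to find, for each $\Omega_i$, one step at which this expectation becomes nearly $t$.

Fix $\Lambda=\Omega_i$, and take $x_1,\dots,x_t$ as in (P). Let $j\ge1$ be the least index such that their images $y_1,\dots,y_t$ in $\Lambda_j$ are not all equal, and put $M=M_j$. By (P), every permutation of these images is induced by an element of $G$, and they are pairwise distinct. They lie in a single $M$-orbit $\Delta_0$.

**Lemma 5.5:** *The factor $M$ is large, and $T(y_1)\ne T(y_2)$.*

**Proof:** Let $J$ be the group induced on $\Delta_0$ by its stabilizer in $G$. Let $\bar M\cong S^{k'}$ be the image of $M$ in $J$, where $S$ is simple. It is a transitive normal subgroup, so its centralizer has order at most $D$. Thus $J/\bar M$ is an extension of a group of order at most $D$ by a subgroup of $\operatorname{Out}(\bar M)$.

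We claim that $\operatorname{Alt}(t)$ is not a section of $J/\bar M$. If $S$ is abelian, then $|\bar M|\le D$ and $|\operatorname{Out}(\bar M)|\le D^{\log_2D}\le 2^{R^2}$, which proves the claim.

If $S$ is nonabelian, take a minimal set of simple factors of $\bar M$ whose product is transitive. Adding these factors one at a time at least doubles the orbit length at each step, so there are at most $\log_2D$ of them. The product of the remaining factors centralizes a transitive group, so there are at most $\log_2D$ of those as well. Hence $k'\le R$. Since $\operatorname{Out}(\bar M)=\operatorname{Out}(S)\wr\operatorname{Sym}(k')$ and $\operatorname{Out}(S)$ is solvable, the claim follows again.

The stabilizer of $\{y_1,\dots,y_t\}$ in $J$ induces $\operatorname{Sym}(t)$ on this set. By the claim, its intersection with $\bar M$ induces a nontrivial normal subgroup, and hence at least $\operatorname{Alt}(t)$. So $\operatorname{Alt}(t)$ is a section of $S$. Theorem 5.3 now gives $S\cong\operatorname{Alt}(b)$ with $b\ge t$.

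If $T(y_1)=T(y_2)$, then by symmetry all $t$ supports equal one set $T$. The stabilizer of $\{y_1,\dots,y_t\}$ in $M$ would then act on these points through $\operatorname{Sym}(T)$. This is impossible, because $R!<t!/2$. ∎

**Proof of Theorem 5.1:** We show that $\mathbb Ef_j(\Lambda)\ge t-b_0-R$. Put $K=T(y_1)\cap T(y_2)$.

*Case 1: $K$ is empty.* By symmetry the $t$ supports are pairwise disjoint. They lie in one $M$-orbit, so in any given block they have equally many letters, hence at most $b/t$ each. By transitivity of $G$, every point of $\Lambda_j$ has a nonempty support with at most $b/t$ letters in each block.

Let $\Delta\subset\Lambda_j$ be an $M$-orbit fixed by $g_{j-1}$. If $c(\Delta)=1$, Lemma 5.4(2) applies. If $c(\Delta)\ge2$, Lemma 5.4(1) gives at least $\theta^2\ge t$ fixed points. Therefore, by (6),

$$\mathbb Ef_j(\Lambda)\ge(t-b_0-R)\,\mathbb Ef_{j-1}(\Lambda)\ge t-b_0-R .$$

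*Case 2: $K$ is not empty.* The two supports have equal size and are different, so $K$ is a proper subset of $T(y_1)$. Let $\Gamma$ be the $G$-orbit of the pair $(y_1,K)$. It is an equivariant image of the $G$-orbit of $(x_1,x_2)$. Hence it is a small $A$-set, and $N_j$ acts trivially on it.

Each $M$-orbit in $\Gamma$ fixed by $g_{j-1}$ lies over a fixed $M$-orbit $\Delta\subset\Lambda_j$. Choose $y\in\Delta$, and apply (5) to the stabilizer of $y$ in $M$. The number of fixed orbits over $\Delta$ is then the average, over the elements $h\in\gamma M$ fixing $y$, of the number of $h$-invariant sets $K'$ with $(y,K')\in\Gamma$.

Such a set $K'$ is a nonempty proper union of cycles of $h$ on $T(y)$. So there are at most $2^{c(\Delta)}-2$ fixed orbits over $\Delta$. For every $c\ge1$ we have $\theta^c\ge\frac{\theta^2}4(2^c-2)$. Lemma 5.4(1) and (6) now give

$$\mathbb Ef_j(\Lambda)\ \ge\ \frac{\theta^2}{4}\,\mathbb Ef_{j-1}(\Gamma)\ \ge\ t .$$

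In both cases, (6) yields $\mathbb Ef_l(\Omega_i)\ge t-b_0-R$. The distribution of $g_l$ does not depend on $i$. Summing over $i$, we find an element of $C$ with at least $\nu(t-b_0-R)$ fixed points. Finally, $b_0+R=O(\sqrt t\log^2D)$. ∎

## 6 Generalization from split families to all finite fields

To apply Theorem 5.1 we need a bound on $|\Omega_i|$. The *degree* of a closed subset of affine space is the sum of the degrees of its geometric components.

**Theorem 6.1** [22]: *Over an algebraically closed field, closed sets satisfy $\deg(Y\cap Y')\le\deg Y\cdot\deg Y'$. A closed set of degree at most $\delta$ is the zero set of polynomials of degree at most $\delta$. The zero set in $\mathbb A^e$ of any collection of polynomials of degree at most $\delta$ has degree at most $\delta^e$.*

**Lemma 6.2:** *The sets $\Omega_i$ of Section 4 satisfy $|\Omega_i|\le r^{2e^{e+1}}$.*

**Proof:** In this proof, the degree of a closed subset of $\mathbb A^e\times V$ means the degree of its geometric generic fibre.

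Let $Y_0$ be the common zero set of those defining polynomials of $W$ that vanish on $B_i$. Its degree is at most $r^e$. Suppose $Y$ is $F$-irreducible and $B_i\subset Y\subset Y_0$. Then exactly the same defining polynomials vanish on $Y$ as on $B_i$, so $W$ contains a dense open subset of $Y$. If $Y$ is also geometrically irreducible, then $Y\subset\overline W$, and hence $Y=B_i$.

Now take an $F$-irreducible component $Y$ of $Y_0$ containing $B_i$. If $Y\ne B_i$, it has several geometric components. Let $Y_1$ be their intersection. This set is defined over $F$ and has smaller dimension than $Y$. It contains every $F$-point of $Y$, and so it contains $B_i$. By Theorem 6.1, $\deg Y_1\le(\deg Y_0)^e$.

Repeat the argument with $Y_1$ in place of $Y_0$. After at most $e$ repetitions we reach $B_i$, so $\deg B_i\le r^{e^{e+1}}$. By Lemma 4.3, $\Omega_i$ consists of isolated points of $B_{i,u}\cap B_{i,v}$. Theorem 6.1 bounds their number by $(\deg B_i)^2$. ∎

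**Proof of Theorem 3.3, part 1:** Apply Theorem 5.1 with $D=r^{2e^{e+1}}$. By Lemma 4.4,

$$a\ \ge\ \nu\,\big(t-4C_0e^{2e+2}\sqrt t\,\log^2r\big).$$

Lemma 4.2 gives $\beta\ge a/\nu$, which completes the proof. ∎

For graphs of polynomials from a linear space, the coherence also determines the order of the RIP.

**Corollary 6.3:** *Let $Y$ be a constructible set over $\mathbb F_q$, and let $\mathcal P$ be a linear space of polynomials of dimension at least two. Index rows by $Y(\mathbb F_q)\times\mathbb F_q$. Take as columns the normalized indicator vectors of the graphs of the members of $\mathcal P$, with or without the zero polynomial. Suppose the underlying 0,1-matrices satisfy the hypotheses of Theorem 3.3, and that $\delta_k\le\delta$ for a fixed $0<\delta<1$.*

*If $Y$ is geometrically irreducible, or the family is split, then*

$$k\le(1+o(1))\,\frac{\delta\sqrt n}{t}.$$

*In general the same bound holds with $t-C_e\sqrt t\log^2r$ in place of $t$, provided this number is positive.*

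**Proof:** The coherence $\mu$ is the largest proportion of points of $Y(\mathbb F_q)$ at which a nonzero $P\in\mathcal P$ vanishes. Averaging over the nonzero members of a two-dimensional subspace gives $\mu\ge1/(q+1)$.

Choose $P$ attaining $\mu$, and choose $Q\in\mathcal P\setminus\mathbb F_qP$. Any two of the $q$ columns $Q+\alpha P$ have inner product $\mu$. Hence $\delta_k\ge(k-1)\mu$ for $k\le q$. In particular $\delta_q\ge(q-1)/(q+1)>\delta$ for large $q$. Thus $k<q$ and $k\le1+\delta/\mu$. Now apply Theorem 3.3. ∎

**Note 2:** DeVore's matrices attain the order $\delta\sqrt n/t$. The graph matrices of [1] take $Y$ to be an affine space and $\mathcal P$ to be a space of homogeneous polynomials. Corollary 6.3 shows that, at a given size, no choice of a fixed number of variables and a linear space of bounded degree improves asymptotically on DeVore's order.

**Note 3:** Bounded complexity forces $m$ to be polynomial in $n$, and some restriction of this kind is needed. The 0,1-matrices obtained from the codes of Porat and Rothschild [9] have coherence $O(\sqrt{\log m/n})$, which is smaller than DeVore's once $\log m/\log^2n$ is large. Our results do not cover curves whose genus grows with $q$, matrices obtained by deleting arbitrary rows or columns, or matrices with signed entries. We do not know whether the error term in Theorem 3.3(1) can be removed, or whether $\beta\ge t$ holds for arbitrary 0,1-matrices.
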